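\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Geometric Analysis of Variational Quantum Eigensolver\\ with Shared Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the product-unitary formulation of the Variational Quantum Eigensolver (VQE), every layer is a free $D\times D$ unitary. We ask what happens when layers are reused, so that the circuit is an arbitrary word of length $N$ in trainable unitaries and their inverses. We assume only that the reference state is not an eigenstate. First, we show that sharing creates spurious local minima, and we describe them. At every such minimum the spectrum of the circuit lies in a half circle. Apart from two boundary cases, its output is the best state within a certain angle of the reference, and the possible angles form a finite set that does not depend on the Hamiltonian. An explicit word of length $38$ has such minima in every dimension, whenever the reference has ground-state fidelity at most $1/2$. For $D\ge 3N+2$, however, no word creates an energy barrier. Second, we prove the strict saddle property for periodic circuits and for the $\mathrm{SU}(D)$-gate ansatz. For the latter, gradient descent converges to a ground state from almost every initial point, without the local surjectivity and termination hypotheses of the existing theory. Third, for every word, perturbed Riemannian gradient descent from a Haar-random start reaches the ground energy to a given accuracy in polynomially many gradient evaluations, with high probability, once $D$ is polynomially large.
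\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} estimates the lowest eigenvalue $E_0$ of a Hamiltonian $H$ on $\C^D$. It applies a trainable circuit to a reference state $\phi_0$ and minimizes the energy $\En(\psi)=\ip{\psi}{H\psi}$ of the output. Training can fail because the individual layers are too restricted, or because of the way they are combined. Qin \cite{qin} removed the first cause by introducing the ansatz-free product-unitary objective
\begin{equation}\label{eq:indep}
\En(U_1\cdots U_N\phi_0),\qquad U_1,\dots,U_N\in\UU(D),
\end{equation}
where $\UU(D)$ is the unitary group. That work proves that Riemannian gradient descent (RGD) converges linearly from every point of energy at most $E_0+\Delta_1/2$, where $\Delta_1$ is the spectral gap. It leaves the global landscape open, and suggests that products of more than two factors may have spurious local minima.

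Independent factors cannot produce such minima, because their product can be used as a coordinate. Circuits, however, often repeat a layer or run it backwards, as in periodic driving, echo sequences and group commutators. This leads to our question: \emph{if every layer is fully expressive, what does sharing alone do to the landscape?} A sharing pattern is a word $w=x_{i_1}^{\pm1}\cdots x_{i_N}^{\pm1}$ in letters $x_1,\dots,x_r$. Substituting $U_i$ for $x_i$ gives the circuit $w(\bU)$ and the objective
\begin{equation}\label{eq:g}
g(\bU)=\En\big(w(\bU)\phi_0\big),\qquad \bU=(U_1,\dots,U_r)\in\UU(D)^r .
\end{equation}

The earlier work closest to this question comes from two directions.
\begin{itemize}
\item \textbf{Landscapes of variational circuits.}
\begin{itemize}
\item \textit{Nonsingular parameterizations.} Optimization over one free unitary has no spurious local minima \cite{wk,malvetti,qin}. Wiedmann et al.\ \cite{wiedmann} treat analytic parameterizations that are locally surjective, meaning that the circuit can move in every direction at every point. Under a boundedness condition, they prove that gradient descent almost surely either reaches a ground state or diverges. They also show that the $\mathrm{SU}(D)$-gate ansatz \cite{sun} is not locally surjective, so that their theorem does not cover it. The general effect of singular parameterizations is studied in \cite{lkb}.
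\item \textit{Restricted layers.} Circuits with few parameters can have many poor local minima \cite{youwu,ak}, while overparameterization improves training \cite{larocca,ycw}. Tying of gate angles across layers is examined in \cite{novak}. These works do not separate the effect of sharing from that of limited expressivity.
\end{itemize}
\item \textbf{Word maps.} The map $\bU\mapsto w(\bU)$ is usually singular, and its whole image can be arbitrarily close to the identity \cite{thom}. At Haar-random arguments, the spectrum of $w(\bU)$ becomes uniform as $D\to\infty$ \cite{voiculescu}; see \cite{ag} for finer information. We know of no earlier description of the local minima of \eqref{eq:g}.
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item \textbf{Landscape analysis:} We locate the spurious local minima of every word and classify them outside two boundary cases (Theorem~\ref{thm:class}). We give explicit words that have them in every dimension, even below the energy $E_0+\Delta_1/2$ (Theorem~\ref{thm:traps}). We also show that there are no energy barriers when $D\ge3N+2$ (Theorem~\ref{thm:barrier}).
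\item \textbf{Periodic circuits:} We prove the strict saddle property for $(U_1\cdots U_r)^m$ and for the $\mathrm{SU}(D)$-gate ansatz. For the latter we also exclude divergence, which gives almost sure convergence of plain gradient descent (Theorem~\ref{thm:periodic}).
\item \textbf{Initialization guarantee:} For every word, a Haar-random point is with high probability surrounded by a ball of radius of order $\sqrt D/N$ in which all approximate second-order critical points are nearly optimal (Theorem~\ref{thm:haar}). This gives a polynomial iteration bound with no warm start (Corollary~\ref{cor:prgd}).
\end{itemize}

{\bf Notation}: States are unit vectors, and $\ip{\cdot}{\cdot}$ is linear in its second argument. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. Gradients and Hessians refer to the Frobenius metric. Eigenvalues are counted with multiplicity. Words are nonempty and reduced (no letter is adjacent to its inverse), and every letter occurs, so $r\le N$.

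\section{Landscape Analysis of the Variational Quantum Eigensolver with Shared Layers}

Throughout, $D\ge2$ and $H$ is normalized so that $\|H\|\le1$. Let $\sigma(\psi)=\|(H-\En(\psi))\psi\|$ be the standard deviation of the energy. Our standing assumption is that the reference is not an eigenstate:
\begin{equation}\label{eq:assume}
\sigma_0:=\sigma(\phi_0)>0 .
\end{equation}
A local minimum, not necessarily strict, is \emph{spurious} if its energy exceeds $E_0$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

The analysis rests on the one family of moves that every word allows. For $V\in\UU(D)$, put $V\bU V^\dagger=(VU_1V^\dagger,\dots,VU_rV^\dagger)$. Then
\begin{equation}\label{eq:conj}
w(V\bU V^\dagger)=V\,w(\bU)\,V^\dagger .
\end{equation}
Thus the eigenvectors of the circuit can always be rotated freely, and sharing can constrain only its eigenvalues. We define the \emph{spread} $\Theta(W)\in[0,2\pi)$ of a unitary $W$ as the length of the shortest closed arc containing its spectrum.

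\subsection{General Sharing Patterns}

\paragraph{Classification of Local Minima.} The angle between the output and the reference is
\[
\delta(\bU)=\arccos\big|\ip{\phi_0}{w(\bU)\phi_0}\big|\in[0,\pi/2].
\]
Let $\mathcal R(w,D)$ be the set of values in $(0,\pi/2)$ that $\delta$ takes at its local maxima. This set does not involve $H$, and by \eqref{eq:conj} it does not depend on $\phi_0$. It is finite, because the polynomial function $\cos^2\delta$ has finitely many critical values on $\UU(D)^r$.

The Hamiltonian enters through
\[
\En_{\min}(\vartheta)=\min\big\{\En(\psi):\ \|\psi\|=1,\ |\ip{\phi_0}{\psi}|\ge\cos\vartheta\big\},
\qquad \vartheta_0=\arccos\|P_0\phi_0\|,
\]
where $P_0$ projects onto the ground space. By Lemma~\ref{lem:forms} in Appendix~\ref{app:aux}, $\En_{\min}$ decreases strictly on $[0,\vartheta_0]$, from $\En(\phi_0)$ to $E_0$.

\begin{theorem}\label{thm:class}
The following hold for every word $w$ and every $D\ge2$.
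\begin{enumerate}
\item Every spurious local minimum $\bU$ satisfies $\Theta(w(\bU))=2\delta(\bU)\le\pi$.
\item A point $\bU$ with $0<\delta(\bU)<\pi/2$ is a spurious local minimum if and only if it is a local maximum of $\delta$, $\delta(\bU)<\vartheta_0$, and $g(\bU)=\En_{\min}(\delta(\bU))$.
\item The energies of the spurious local minima with $0<\delta<\pi/2$ are exactly the numbers $\En_{\min}(\vartheta)$ with $\vartheta\in\mathcal R(w,D)$ and $\vartheta<\vartheta_0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:class} contains the proof. The word fixes finitely many spheres around the reference state, the same for all Hamiltonians. Each sphere that separates the reference from the ground space carries a trap at its lowest point. In the two boundary cases we claim only part 1: the circuit is a multiple of the identity when $\delta=0$, and has spread exactly $\pi$ when $\delta=\pi/2$.

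\paragraph{Existence of Spurious Local Minima.} The set $\mathcal R(w,D)$ can be large, and increasing $D$ need not empty it. Consider the two-letter word of length $2b+6$
\[
w_b=x_1\,(x_2x_1^{b}x_2^{-1})\,x_1^{-1}\,(x_2x_1^{-b}x_2^{-1}).
\]

\begin{theorem}\label{thm:traps}
Let $b\ge8$ and $D\ge2$. For each integer $1\le j\le b/8$, the set $\mathcal R(w_b,D)$ meets the interval $\big((4j-1)\pi/b,\ 4j\pi/b\big)$. The objective of $w_b$ has global minimum $E_0$, and it has spurious local minima at no fewer than $\lfloor b\vartheta_0/(4\pi)\rfloor$ distinct energies. If $b\vartheta_0\ge4\pi$, one of these energies is at most $E_0+50\pi^2/b^2$.
\end{theorem}

We prove this in Appendix~\ref{app:traps}. With $b=16$, a single word of length $38$ has traps for every instance with $\|P_0\phi_0\|^2\le1/2$. For a fixed instance, the number of trap energies grows at least linearly with the depth. Once $b\ge\max\{4\pi/\vartheta_0,\,10\pi/\sqrt{\Delta_1}\}$, there is a trap of energy at most $E_0+\Delta_1/2$. Hence the basin of attraction found in \cite{qin} for independent layers does not survive sharing.

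\paragraph{Absence of Energy Barriers.} In large dimension, these traps lie on plateaus that have an exit.

\begin{theorem}\label{thm:barrier}
Let $w$ have length $N$, and let $D\ge3N+2$. Every point $\bU$ is joined to a point of energy $E_0$ by a continuous path on which $g\le g(\bU)$.
\end{theorem}

See Appendix~\ref{app:barrier} for the proof. This is the analogue of the absence of spurious valleys in wide neural networks \cite{vbb}, and it is likewise obtained by moving unused dimensions. Some condition relating $D$ and $N$ is necessary. By \cite[Corollary~1.2]{thom}, for every $D$ and $\epsilon>0$ there is a word with $\|w(\bU)-I\|\le\epsilon$ on all of $\UU(D)^2$. For small $\epsilon$, such a word cannot reach the ground space at all.

\subsection{Periodic Circuits and the \texorpdfstring{$\mathrm{SU}(D)$}{SU(D)}-Gate Ansatz}

The simplest sharing pattern repeats one block $m$ times. Its continuous-time version is evolution under a single trainable generator, known as the $\mathrm{SU}(D)$-gate ansatz \cite{sun}:
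\[
G(\Omega)=\En(e^{\Omega}\phi_0),\qquad \Omega\in\mathfrak{su}(D).
\]
Here $\mathfrak{su}(D)$ is the space of traceless skew-Hermitian matrices. The exponential map is singular at some points, as is the power map for $m\ge2$. These singularities turn out to be harmless.

\begin{theorem}\label{thm:periodic}
\begin{enumerate}
\item For $w=(x_1\cdots x_r)^m$ with $r,m\ge1$, every critical point of $g$ has energy $E_0$ or is a strict saddle. The same holds for $G$.
\item Let $0<\mu<1/4$. The iteration $\Omega^{t+1}=\Omega^t-\mu\nabla G(\Omega^t)$ converges from every $\Omega^0\in\mathfrak{su}(D)$. For Lebesgue-almost every $\Omega^0$, its limit prepares a ground state.
\end{enumerate}
Part 1 fails for $w=x_1^3$ if assumption \eqref{eq:assume} is dropped.
\end{theorem}

The proof is in Appendix~\ref{app:periodic}. The case $m=1$ describes the global landscape of \eqref{eq:indep}. Part 2 covers an ansatz to which \cite[Theorem~1]{wiedmann} does not apply, and it rules out the alternative of divergence that the conclusion of that theorem allows.

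\section{Initialization Guarantee for Convergence}

By Theorem~\ref{thm:class}, all traps have spread at most $\pi$. This suggests starting from a circuit whose eigenvalues cover the circle, in contrast to the near-identity start used in \cite{qin}. Moving a constant fraction of $D$ eigenvalues requires a displacement of order $\sqrt D/N$, so such a spectrum persists for a long time. The next theorem makes this quantitative.

\begin{theorem}\label{thm:haar}
Let $w$ have length $N$, let $0<\epsilon\le1$, and set
\[
\tau=10^{-7}\epsilon\,\sigma_0^4,\qquad \eta=\frac{\tau^2}{N},\qquad R=\frac{\tau^2\sqrt D}{2700\,N}.
\]
Draw $U_1^0,\dots,U_r^0$ independently from the Haar measure. With probability at least $1-1/R$, every $\bU$ such that
\[
\max_i\|U_i-U_i^0\|_F\le R,\qquad \|\grad g(\bU)\|_F\le\eta,\qquad \lambda_{\min}(\Hess g(\bU))\ge-\eta
\]
satisfies $g(\bU)\le E_0+\epsilon$.
\end{theorem}

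The theorem does not refer to an algorithm. We apply it to perturbed RGD \cite[Algorithm~1]{cb}, which uses only gradients and adds a small random tangent vector when the gradient is small.

\begin{cor}\label{cor:prgd}
There is an absolute constant $C$ with the following property. In the setting of Theorem~\ref{thm:haar}, suppose that $\sqrt D\ge CN^{13}\tau^{-10}\log^4D$. Run perturbed RGD from $\bU^0$ with the parameters of Appendix~\ref{app:haar}. With probability at least $1-2/R$, it visits a point of energy at most $E_0+\epsilon$ within $CN^{12}\tau^{-8}\log^4D$ gradient evaluations.
\end{cor}

Both statements are proved in Appendix~\ref{app:haar}. We add two comments on their scope.
\begin{itemize}
\item \textbf{Dependence on the instance.} The bounds involve neither the spectral gap nor the ground-state fidelity of the reference. For $n$ qubits, suppose that $N$, $1/\epsilon$ and $1/\sigma_0$ are polynomial in $n$. Then the condition on $D=2^n$ holds for all large $n$, and the number of evaluations is polynomial in $n$. This includes the words of Theorem~\ref{thm:traps}.
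\item \textbf{Cost model.} We count exact Riemannian gradients, each of which has $rD^2$ components, so the corollary is not an efficient quantum algorithm. The constants and exponents are large and have not been optimized.
\end{itemize}

\section{Conclusion}

Sharing alone can create spurious local minima in VQE, even when every layer is an arbitrary unitary. These minima are governed by the spectrum of the circuit. They require all eigenvalues to lie in a half circle, they do not occur for periodic circuits, and a Haar-random start avoids them in large dimension. The same method gives almost sure convergence for the $\mathrm{SU}(D)$-gate ansatz. We have not characterized the words for which $\mathcal R(w,D)$ is empty; in particular, the examples of Theorem~\ref{thm:traps} use inverses. We also do not know whether Corollary~\ref{cor:prgd} holds without perturbations.

\appendix

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

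Write $W=w(\bU)$, $\psi=W\phi_0$ and $z=\ip{\phi_0}{\psi}$. Let $K$ be the convex hull of the spectrum of $W$, a possibly degenerate polygon containing $z$. The origin lies in $K$ exactly when $\Theta(W)\ge\pi$, and in its interior exactly when $\Theta(W)>\pi$. If $\Theta(W)<\pi$, then $\operatorname{dist}(0,K)=\cos(\Theta(W)/2)$.

Call a sequence $z_k\to z$ \emph{attainable} if, for large $k$, $z_k=\ip{\phi_k}{w(\bU_k)\phi_k}$ with states $\phi_k\to\phi_0$ and points $\bU_k\to\bU$. Every sequence in $K$ tending to $z$ is attainable with $\bU_k=\bU$. Indeed, since $K$ is a polygon, $z_k=(1-t_k)z+t_ky_k$ with $y_k\in K$ and $0\le t_k\to0$. Choose an orthonormal eigenbasis $Wv_j=\lambda_jv_j$ with $\phi_0=\sum_j\sqrt{p_j}\,v_j$, and write $y_k=\sum_jq_{kj}\lambda_j$ as a convex combination. Then $\phi_k=\sum_j\sqrt{(1-t_k)p_j+t_kq_{kj}}\;v_j$ works.

In Steps 1--4, $\bU$ is a spurious local minimum.

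\paragraph{Step 1: The case $|z|=1$.} Here $W\phi_0=z\phi_0$. The vector $\chi=(H-\En(\phi_0))\phi_0$ is nonzero and orthogonal to $\phi_0$. By Lemma~\ref{lem:conj}(a) with $\kappa=0$, $W$ commutes with $\chi\phi_0^\dagger-\phi_0\chi^\dagger$. Applying this relation to $\phi_0$ gives $W\chi=z\chi$.

If $V$ is close to $I$ and fixes $\phi_0$, then $V\bU V^\dagger$ is a nearby point of the same energy, hence also a local minimum. The same argument gives $WV^\dagger\chi=zV^\dagger\chi$. The vectors $V^\dagger\chi$ span $\phi_0^\perp$, so $W=zI$ and $\Theta(W)=0=2\delta(\bU)$.

\paragraph{Step 2: Lifting a descent.} Let $|z|<1$. Call states $\psi_k\to\psi$ with $\En(\psi_k)<\En(\psi)$ a \emph{descent}. By Lemma~\ref{lem:forms}, a descent exists. We claim that no descent has an attainable sequence of overlaps $\ip{\phi_0}{\psi_k}$.

Otherwise the pairs $(\phi_k,w(\bU_k)\phi_k)$ and $(\phi_0,\psi_k)$ have equal Gram matrices, and both converge to the linearly independent pair $(\phi_0,\psi)$. Complete them by the same fixed vectors and apply Gram--Schmidt. This gives unitaries $V_k\to I$ carrying the first pair to the second. By \eqref{eq:conj}, the points $V_k\bU_kV_k^\dagger\to\bU$ have outputs $\psi_k$, which contradicts local minimality.

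If $z\ne0$, it is already impossible that $|\ip{\phi_0}{\psi_k}|=|z_k|$ for an attainable sequence $z_k$, since we may multiply the $\psi_k$ by phases tending to $1$.

\paragraph{Step 3: The case $z=0$.} If $\Theta(W)>\pi$, every sequence tending to $0$ is attainable, contrary to Step 2. Since $0\in K$, we get $\Theta(W)=\pi=2\delta(\bU)$.

\paragraph{Step 4: The case $0<|z|<1$.} Some eigenvalue $\lambda$ has $\re(\bar z\lambda)\ge|z|^2$, and the modulus increases strictly along the segment from $z$ to $\lambda$. So any numbers $\rho_k\ge|z|$ tending to $|z|$ are the moduli of an attainable sequence. If $g(\bU)>\En_{\min}(\delta(\bU))$, Lemma~\ref{lem:forms} gives a descent with $|\ip{\phi_0}{\psi_k}|\ge|z|$, contrary to Step 2. Hence $g(\bU)=\En_{\min}(\delta(\bU))$, and $\delta(\bU)<\vartheta_0$ because $\bU$ is spurious.

Suppose that $\bU$ is not a local maximum of $\delta$. By the intermediate value theorem, the values of $\cos\delta$ on each ball around $\bU$ then include a nontrivial interval with right endpoint $|z|$. So numbers $\rho_k\le|z|$ tending to $|z|$ are also the moduli of an attainable sequence. Now every descent contradicts Step 2. Hence $\bU$ is a local maximum of $\delta$.

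By \eqref{eq:conj}, the terms of an attainable sequence are the overlaps of points tending to $\bU$. Therefore $z$ is a local minimizer of the modulus on $K$, and by convexity a global one. This gives $\Theta(W)=2\delta(\bU)$. Part 1 and the necessity in part 2 are proved.

\paragraph{Step 5: The converse.} If $\bU$ satisfies the conditions of part 2, then every nearby $\bU'$ has
\[
g(\bU')\ge\En_{\min}(\delta(\bU'))\ge\En_{\min}(\delta(\bU))=g(\bU)>E_0 .
\]
For part 3, take a local maximum of $\delta$ with value $\vartheta\in(0,\vartheta_0)$. By strict monotonicity, a state achieving $\En_{\min}(\vartheta)$ is at angle exactly $\vartheta$ from $\phi_0$. Some unitary $V$ fixing $\phi_0$ maps $\psi$ to this state, up to a phase. Conjugation by $V$ preserves the function $\delta$, so $V\bU V^\dagger$ satisfies the conditions of part 2. \qed

\section{Proof of Theorem~\ref{thm:traps}}\label{app:traps}

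Let $X,Z$ be the Pauli matrices, and put $q(\alpha)=|\sin\alpha\,\sin b\alpha|$. Define $\bU_\alpha$ by
\[
U_1=e^{i\alpha Z}\oplus I_{D-2},\qquad U_2=\tfrac1{\sqrt2}(X+Z)\oplus I_{D-2}.
\]
For any pair $\bU$, let $Q=U_2U_1^bU_2^\dagger$, so that $\|w_b(\bU)-I\|=\|[U_1,Q]\|$. At $\bU_\alpha$ we have $Q=e^{ib\alpha X}\oplus I$, and this norm equals $2q(\alpha)$. The first block of $w_b(\bU_\alpha)$ lies in $\mathrm{SU}(2)$, so its eigenvalues are $e^{\pm i\vartheta}$ with $\vartheta=2\arcsin q(\alpha)$. An equal superposition $\phi_\alpha$ of its eigenvectors satisfies
\begin{equation}\label{eq:value}
\ip{\phi_\alpha}{w_b(\bU_\alpha)\phi_\alpha}=\cos\vartheta=1-2q(\alpha)^2 .
\end{equation}

Fix $j\le b/8$, and put $\alpha_-=(2\pi j-\pi/2)/b$ and $\alpha_+=2\pi j/b\le\pi/4$. We have $q(\alpha_-)=\sin\alpha_-$, $q'(\alpha_-)>0$ and $q(\alpha_+)=0$. So $q$ attains its maximum on $[\alpha_-,\alpha_+]$ at an interior point $\alpha_*$, and $\sin\alpha_-<q(\alpha_*)<\sin\alpha_+$. Hence $\vartheta_j=2\arcsin q(\alpha_*)$ lies in the stated interval, and $\vartheta_j<\pi/2$.

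Now let $\bU\in\UU(D)^2$ be any point close to $\bU_{\alpha_*}$. Then $U_1$ has two simple eigenvalues $e^{i(\beta\pm\alpha)}$, with $\beta$ near $0$ and $\alpha$ near $\alpha_*$, and its other eigenvalues are near $1$. Its spectrum therefore lies in the arc of half-length $\alpha$ centered at $e^{i\beta}$. Likewise, the spectrum of $Q$ lies in the arc of half-length $2\pi j-b\alpha\in(0,\pi/2)$ centered at $e^{ib\beta}$.

A unitary with spectrum in an arc of half-length $a\le\pi/2$ is within $\sin a$ of a scalar matrix, because $|e^{i\xi}-\cos a|\le\sin a$ for $|\xi|\le a$. Subtracting scalars does not change a commutator (a classical device, see \cite[Lemma~2.1]{thom}). Thus
\[
\|w_b(\bU)-I\|\le2\sin\alpha\,\sin(2\pi j-b\alpha)=2q(\alpha)\le2q(\alpha_*).
\]
For every state $\phi$, it follows that
\[
|\ip{\phi}{w_b(\bU)\phi}|\ge1-\tfrac12\|w_b(\bU)\phi-\phi\|^2\ge\cos\vartheta_j .
\]
By \eqref{eq:value}, equality holds at $(\bU_{\alpha_*},\phi_{\alpha_*})$. Conjugating by a unitary that sends $\phi_{\alpha_*}$ to $\phi_0$ gives a local maximum of $\delta$ with value $\vartheta_j$.

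The function $q$ vanishes at $0$ and reaches a value of at least $\cos(\pi/(2b))>1/\sqrt2$. So by \eqref{eq:value} and conjugation, $\delta$ takes every value in $[0,\pi/2]$. A further conjugation fixing $\phi_0$ produces any prescribed output up to a phase, and hence $\min g=E_0$.

Let $J=\lfloor b\vartheta_0/(4\pi)\rfloor\le b/8$. By Theorem~\ref{thm:class}, the angles $\vartheta_1<\dots<\vartheta_J<\vartheta_0$ give $J$ distinct spurious energies. If $J\ge1$, then $\vartheta_0-\vartheta_J<5\pi/b$. The state at angle $\vartheta_J$ on a shortest arc from $\phi_0$ to the ground space has energy at most $E_0+2\sin^2(\vartheta_0-\vartheta_J)\le E_0+50\pi^2/b^2$. \qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

The set $\{g\le g(\bU)\}$ is compact and semialgebraic, so it has finitely many components, each compact and path connected. Let $\mathcal C$ be the component of $\bU$, and let $\bU'$ minimize $g$ on $\mathcal C$. Every minimizer on $\mathcal C$ is a local minimum of $g$, because the other components are at positive distance.

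Apply the letters of $w(\bU')$ to $\phi_0$ one at a time, and let $S$ be the span of the $N+1$ states obtained. This trajectory prescribes $U_i'$ only on a subspace $S_i\subseteq S$, and $U_i'S_i\subseteq S$. Let $\mathcal F$ be the set of tuples that agree with $U_i'$ on $S_i$ for every $i$. It is a product of cosets of unitary groups, hence connected, and $g$ is constant on it. So $\mathcal F\subseteq\mathcal C$, and every point of $\mathcal F$ is a local minimum.

We construct a point of $\mathcal F$ with spread greater than $\pi$. Extend each $U_i'|_{S_i}$ to a unitary of $S$. On $S^\perp$, which has dimension at least $2N+1$, use the permutation matrices from the classical proof that free groups are residually finite. Specifically, the reduced form of $w^2$ has length $1\le L\le2N$. Number $L+1$ orthonormal basis vectors $0,\dots,L$, and require the $h$-th letter applied to send $h-1$ to $h$. Since the word is reduced, these requirements define partial injections, which extend to permutations.

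Then $w^2$ moves $0$, so the permutation $w$ has a cycle of length $k\ge3$. Its spectrum contains all $k$-th roots of unity, and the spread exceeds $\pi$. By Theorem~\ref{thm:class}, this local minimum is not spurious. Hence $g(\bU')=E_0$. \qed

\section{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}

\paragraph{Step 1: The strict saddle property.} Using $U_1\cdots U_r$ as a coordinate in place of $U_1$ reduces the periodic case to $r=1$. Let $Y$ denote the parameter, so that $W=Y^m$ or $W=e^Y$. Both maps commute with conjugation. Suppose that the gradient vanishes at $Y$ and the Hessian is positive semidefinite. Then Lemma~\ref{lem:conj} applies with $\kappa=0$. In its notation, the Hermitian matrix $T=-iM$ commutes with $W$.

Let $v$ be a unit eigenvector of $Y$, and let $A$ be a skew-Hermitian matrix commuting with $W$. Shift the eigenvalue belonging to $v$, and then conjugate by $e^{tA}$. Up to a global phase, this gives the smooth family of circuits
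\[
W(s,t)=\exp(is\,v_tv_t^\dagger)\,W,\qquad v_t=e^{tA}v .
\]
(In $\mathfrak{su}(D)$ the shift is $Y+is(vv^\dagger-I/D)$.) Let $h(s,t)$ be the energy of $W(s,t)\phi_0$. Then $h(0,t)$ is constant, and $\partial_sh(0,t)=\ip{v_t}{Tv_t}$. At the origin, $h$ has zero gradient and a positive semidefinite Hessian with $\partial_t^2h=0$. Hence $\partial_t\partial_sh=0$ there, and so
\[
\ip{v}{Tv}=0,\qquad \re\ip{Av}{Tv}=0 .
\]
The vector $u=Tv$ is orthogonal to $v$ and lies in the same eigenspace of $W$. We may therefore take $A=uv^\dagger-vu^\dagger$, which gives $\|u\|^2=0$.

The eigenvectors of $Y$ span $\C^D$, so $M=0$ and $\psi=W\phi_0$ is an eigenstate of $H$. By \eqref{eq:assume}, it is not a multiple of $\phi_0$. Lemma~\ref{lem:conj}(c) now gives $\En(\psi)=E_0$.

\paragraph{Step 2: Convergence of the iterates.} We adapt the \L ojasiewicz argument of \cite{ama} to a noncompact parameter space. For skew-Hermitian $\Omega$ and $A$, the Dyson expansion gives
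\begin{equation}\label{eq:dyson}
\Big\|\frac{d^k}{dt^k}e^{\Omega+tA}\Big\|\le\|A\|^k .
\end{equation}
Hence $\|\nabla^2G\|\le4$, and $G(\Omega^t)$ decreases to a limit $c$. With $a_t=G(\Omega^t)-c$ and $\ell_t=\|\Omega^{t+1}-\Omega^t\|_F$, we have
\[
a_t-a_{t+1}\ge\tfrac12\,\ell_t\,\|\nabla G(\Omega^t)\|_F .
\]
If some $a_t=0$, the sequence is eventually constant. Assume therefore that all $a_t>0$.

Consider the real-analytic function $\widetilde G(V,\xi)=\En(Ve^{i\diag\xi}V^\dagger\phi_0)$ on the \emph{compact} manifold $\UU(D)\times(\mathbb R/2\pi\mathbb Z)^D$. The \L ojasiewicz inequality states that $|\widetilde G-c|^\beta\le C_1\|\grad\widetilde G\|$ near each point of $\{\widetilde G=c\}$, for some $\beta\in(0,1)$ and $C_1$. By compactness, one pair $(\beta,C_1)$ works whenever $|\widetilde G-c|$ is small.

Write $\Omega=iV\diag(\xi)V^\dagger$. A tangent vector $(AV,\dot\xi)$ moves $\Omega$ with velocity $[A,\Omega]+iV\diag(\dot\xi)V^\dagger$, whose trace part does not affect the energy. Hence $\|\grad\widetilde G\|\le(1+2\|\Omega\|_F)\|\nabla G\|_F$. For large $t$, concavity then gives
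\[
a_t^{1-\beta}-a_{t+1}^{1-\beta}\ge(1-\beta)\,\frac{a_t-a_{t+1}}{a_t^\beta}\ge\frac{1-\beta}{2C_1}\,\nu_t,
\qquad \nu_t:=\frac{\ell_t}{1+2\|\Omega^t\|_F}.
\]
Thus $\sum_t\nu_t<\infty$. Since $1+2\|\Omega^{t+1}\|_F\le(1+2\|\Omega^t\|_F)(1+2\nu_t)$, the iterates are bounded. It follows that $\sum_t\ell_t<\infty$, so they converge to a critical point.

By \cite{lee}, for a $C^2$ function with Hessian norm at most $L$ and a step size below $1/L$, the initial points from which gradient descent converges to a strict saddle form a null set. Together with Step 1, this proves part 2.

\paragraph{Step 3: Necessity of \eqref{eq:assume}.} Let $D=3$, $\phi_0=(1,1,1)^\top/\sqrt3$ and $H\phi_0=0$. In a real orthonormal basis of $\phi_0^\perp$, let $H=\frac13\left(\begin{smallmatrix}1&2i\\-2i&1\end{smallmatrix}\right)$. Then $E_0=-1/3$, but $\ip{u}{Hu}=\|u\|^2/3$ for real $u\perp\phi_0$.

For $U$ near $\diag(1,e^{2\pi i/3},e^{4\pi i/3})$, the matrix $U^3$ equals $Ve^{i\Lambda}V^\dagger$ up to a phase, with $V$ near $I$ and $\Lambda$ small, real, diagonal and traceless. Up to this phase, the output is $\phi_0+i\Lambda\phi_0+o(1)\|\Lambda\|_F$. Its energy is $(\frac19+o(1))\|\Lambda\|_F^2\ge0$. So there is a spurious local minimum of energy $0$. \qed

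\section{Proofs of Theorem~\ref{thm:haar} and Corollary~\ref{cor:prgd}}\label{app:haar}

\paragraph{Step 1: The spectrum stays dense.} We may assume $R\ge1$. Put $m_k(W)=\tr(W^k)/D$. We use the Erd\H os--Tur\'an inequality in the form of \cite[Corollary~1.1]{montgomery}. For every integer $J\ge1$, the fraction of eigenvalues of $W$ in an arc of length $\tau$ differs from $\tau/2\pi$ by at most
\begin{equation}\label{eq:ET}
\frac1{J+1}+3\sum_{k=1}^J\frac{|m_k(W)|}{k}.
\end{equation}
Take $J=\lfloor21/\tau\rfloor$ and $W^0=w(\bU^0)$. The reduced form of $w^k$ is nonempty and has length at most $kN$. By Lemma~\ref{lem:haar} and Markov's inequality, with probability at least $1-1/R$,
\[
\sum_{k\le J}\frac{|m_k(W^0)|}{k}\le\frac{RJN}{\sqrt D}.
\]
Assume this event. Let $W=w(\bU)$ with $\max_i\|U_i-U_i^0\|_F\le R$. Telescoping gives $\|W^k-(W^0)^k\|_F\le kNR$, so $|m_k(W)-m_k(W^0)|\le kNR/\sqrt D$. Hence \eqref{eq:ET} is at most $\tau/21+6RJN/\sqrt D\le2\tau/21$. Every arc of length $\tau$ therefore contains at least $D\tau/21$ eigenvalues of $W$. This number is at least $3$, because $R\ge1$.

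\paragraph{Step 2: From the Hessian to the energy.} For skew-Hermitian $A$, put $A_i=U_iAU_i^\dagger$. Then
\[
e^{tA}U_ie^{-tA}=\exp\big(t(A-A_i)-\tfrac{t^2}2[A,A_i]+O(t^3)\big)U_i .
\]
At $t=0$, this curve in $\UU(D)^r$ has speed at most $2\sqrt r\|A\|_F$ and acceleration at most $2\sqrt r\|A\|_F^2$. The hypotheses on the gradient and Hessian therefore imply \eqref{eq:stat} with $\kappa=6r\eta\le6\tau^2$.

By Lemma~\ref{lem:conj}(b), $\sigma<250\tau\le\sigma_0/2$. The state $\phi_0$ is the sum of $\bar z\psi$ and a vector of norm $s$, so
\[
\sigma_0\le\|(H-E)\phi_0\|\le\sigma+2s .
\]
Thus $s\ge\sigma_0/4$, and Lemma~\ref{lem:conj}(c) gives
\[
E-E_0\le256\,(32500\,\tau+96\,\tau^2)/\sigma_0^4\le10^7\tau/\sigma_0^4=\epsilon .
\]
This proves Theorem~\ref{thm:haar}.

\paragraph{Step 3: The algorithm.} We use the following case of \cite[Theorem~3.4]{cb}. Let $f\ge f^*$ be a function on a Riemannian manifold of dimension $d$. Suppose that its pullbacks by the exponential map have $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians. Let $p\in(0,1)$, and let $\epsilon'$ satisfy
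\[
0<\epsilon'\le\rho,\qquad \sqrt{\rho\epsilon'}\le L,\qquad \epsilon'^{3/2}\le3\sqrt\rho\,\Gamma,
\]
where $\Gamma$ is the initial value of $f-f^*$. Run perturbed RGD with tangent balls of radius $1$ and the parameters in \cite[Eqs.~(8)--(11)]{cb}. It makes at most
\[
T=O\Big(\frac{L\Gamma}{\epsilon'^2}\log^4\frac{L^2\sqrt d\,\Gamma}{p\sqrt\rho\,\epsilon'^{5/2}}\Big)
\]
gradient evaluations. With probability at least $1-p$, it visits a point with $\|\grad f\|\le\epsilon'$ and $\lambda_{\min}(\Hess f)\ge-\sqrt{\rho\epsilon'}$.

By \eqref{eq:dyson} and the Leibniz rule, the $k$-th derivative of a pullback of $g$ in a unit direction is at most $(2N)^k$ in absolute value. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so we may take $L=4N^2$ and $\rho=8N^3$. Choose $f^*=-2$, $p=1/D$ and $\epsilon'=\eta^2/\rho$. Then $1\le\Gamma\le3$, $d=rD^2$, the three conditions hold, and $T=O(N^{12}\tau^{-8}\log^4D)$ under the assumption on $D$.

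Each round moves the iterate by at most $1$. For $C$ large enough we have $T\le R$, so all iterates lie in the ball of Theorem~\ref{thm:haar}. The total failure probability is at most $1/R+1/D\le2/R$. \qed

\section{Auxiliary Material}\label{app:aux}

The first lemma is the standard phase argument behind the complex S-lemma.

\begin{lemma}\label{lem:forms}
Let $\psi,\psi'$ be states with $\En(\psi')<\En(\psi)$. There are states $\psi_k\to\psi$ with $\En(\psi_k)<\En(\psi)$. If $|\ip{\phi_0}{\psi'}|\ge|\ip{\phi_0}{\psi}|$, they can be chosen with $|\ip{\phi_0}{\psi_k}|\ge|\ip{\phi_0}{\psi}|$.
\end{lemma}

\begin{proof}
The Hermitian forms $q_1(u)=\ip{u}{Hu}-\En(\psi)\|u\|^2$ and $q_2(u)=|\ip{\phi_0}{\psi}|^2\|u\|^2-|\ip{\phi_0}{u}|^2$ vanish at $\psi$. Hence $q_j(\psi+\zeta\psi')=2\re(\zeta c_j)+|\zeta|^2q_j(\psi')$ for some $c_j\in\C$. The two sets $\{\re(\zeta c_j)\le0\}$ share a ray. Let $\zeta\to0$ along this ray and normalize.
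\end{proof}

The second lemma is the main estimate. It uses only the moves \eqref{eq:conj}, and so applies to every word.

\begin{lemma}\label{lem:conj}
Let $W\in\UU(D)$ and $\kappa\ge0$. Suppose that for every skew-Hermitian $A$, the function $F_A(t)=\En(e^{tA}We^{-tA}\phi_0)$ satisfies
\begin{equation}\label{eq:stat}
|F_A'(0)|\le\kappa\|A\|_F,\qquad F_A''(0)\ge-\kappa\|A\|_F^2 .
\end{equation}
Put $\psi=W\phi_0$, $E=\En(\psi)$, $\chi=(H-E)\psi$, $\sigma=\|\chi\|$, $z=\ip{\phi_0}{\psi}$, $s=\sqrt{1-|z|^2}$, and $M=[H,\psi\psi^\dagger]=\chi\psi^\dagger-\psi\chi^\dagger$.
\begin{enumerate}
\item[(a)] $\|[M,W]\|_F\le\kappa$.
\item[(b)] If every closed arc of length $\tau>0$ contains at least three eigenvalues of $W$, and $\kappa\le20\tau^2$, then $\sigma<250\tau$.
\item[(c)] If $s>0$, then $E-E_0\le(130\sigma+16\kappa)/s^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A'=WAW^\dagger$ and $B=A-A'$. Then $e^{tA}We^{-tA}=\exp(tB-\frac{t^2}2[A,A']+O(t^3))W$, and therefore
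\begin{equation}\label{eq:der}
F_A'(0)=-\tr(MB),\qquad F_A''(0)=\ip{\psi}{[[H,B],B]\psi}+\tr([M,A]A').
\end{equation}

\textbf{Part (a).} We have $F_A'(0)=-\tr((M-W^\dagger MW)A)$. Take $A=M-W^\dagger MW$.

\textbf{Part (b).} Suppose that $\sigma\ge250\tau$. Since $\sigma\le1$, we have $\tau\le1/250$. The state $u=(\psi-i\chi/\sigma)/\sqrt2$ satisfies $Mu=i\sigma u$, and the other eigenvalues of $M$ are $-i\sigma$ and $0$. Since $(M-i\sigma)Wu=[M,W]u$, the component of $Wu$ orthogonal to $u$ has norm at most $\kappa/\sigma$. Hence some phase multiple $\widetilde W$ of $W$ satisfies
\[
\|\widetilde Wu-u\|\le\sqrt2\,\kappa/\sigma\le\tau/8 .
\]
The eigenvectors of $\widetilde W$ with phases in $[-2\tau,-\tau]$ span at least three dimensions. Choose a state $v$ in their span that is orthogonal to $\psi$ and $\chi$. Then
\[
Mv=0,\qquad \|\widetilde Wv-v\|\le2\tau,\qquad \im\ip{v}{\widetilde Wv}\le-\sin\tau\le-0.9\tau .
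\]
Take $A=vu^\dagger-uv^\dagger$, so that $\|A\|_F^2=2$. Since $A'=\widetilde WA\widetilde W^\dagger$, we have $\|B\|\le2(2\tau+\tau/8)$. The first term of $F_A''(0)$ in \eqref{eq:der} is thus at most $4\|B\|^2\le73\tau^2$.

Next, $[M,A]=-i\sigma(uv^\dagger+vu^\dagger)$, so the second term equals $2\sigma\im\ip{v}{A'u}$. Here
\[
\ip{v}{A'u}=\ip{v}{\widetilde Wv}\ip{\widetilde Wu}{u}-\ip{v}{\widetilde Wu}\ip{\widetilde Wv}{u}
\]
differs from $\ip{v}{\widetilde Wv}$ by at most $2\|\widetilde Wu-u\|\le\tau/4$. Altogether,
\[
F_A''(0)\le73\tau^2-1.3\,\sigma\tau\le-252\tau^2<-2\kappa,
\]
which contradicts \eqref{eq:stat}.

\textbf{Part (c).} Let $\gamma=E-E_0$, let $\psi_0$ be a ground state, and put $a=\ip{\psi}{\psi_0}$ and $y=\psi_0-a\psi$. Then $y\perp\psi$ and $\|y\|\le1$. From $\ip{\chi}{\psi_0}=-\gamma a$ we get $\gamma|a|\le\sigma$, and so
\begin{equation}\label{eq:y}
\ip{y}{(H-E)y}=-\gamma+2\gamma|a|^2\le-\gamma+2\sigma .
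\end{equation}
The curve $\psi(t)=e^{tA}We^{-tA}\phi_0$ has initial velocity $\mathcal T(A)=A\psi-WA\phi_0$. We construct $A$ with $\mathcal T(A)=\omega y$ for some phase $\omega$.

Write $\psi=z\phi_0+sv$ with a state $v\perp\phi_0$. For a phase $\zeta$, the matrix $A_0=\zeta v\phi_0^\dagger-\bar\zeta\phi_0v^\dagger$ satisfies
\[
\ip{\phi_0}{\mathcal T(A_0)}=-\bar\zeta s-\zeta\ip{\phi_0}{Wv}.
\]
Choose $\zeta$ with $\zeta^2\ip{\phi_0}{Wv}\ge0$, so that this number has modulus at least $s$. There are then $c\in[0,1/s]$ and a phase $\omega$ such that $p=\omega y-\mathcal T(cA_0)$ is orthogonal to $\phi_0$. We have $\|p\|\le3/s$. Also $\re\ip{\psi}{p}=0$, and hence $\re\ip{v}{p}=0$. Therefore
\[
A_1=s^{-1}\big(pv^\dagger-vp^\dagger-\ip{v}{p}\,vv^\dagger\big)
\]
is skew-Hermitian, with $A_1\phi_0=0$, $A_1\psi=p$ and $\|A_1\|_F\le\sqrt2\|p\|/s$. So $A=cA_0+A_1$ satisfies $\mathcal T(A)=\omega y$ and $\|A\|_F^2\le32/s^4$.

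Finally, $\|\psi''(0)\|\le4\|A\|_F^2$. By \eqref{eq:stat} and \eqref{eq:y},
\[
-\kappa\|A\|_F^2\le F_A''(0)=2\ip{y}{(H-E)y}+2\re\ip{\chi}{\psi''(0)}\le-2\gamma+4\sigma+8\sigma\|A\|_F^2 .
\]
Rearranging gives the claim.
\end{proof}

The last lemma is an elementary quantitative version of a consequence of asymptotic freeness \cite{voiculescu}.

\begin{lemma}\label{lem:haar}
For a word $w$ of length $L\ge1$ and independent Haar unitaries, $\mathbb E\,|\tr w(\bU)|/D\le L/\sqrt D$.
\end{lemma}

\begin{proof}
We may assume $L<D$. Start from a basis vector $v_0$, and reveal one at a time the states $v_1,\dots,v_L$ obtained by applying the letters. Let $S_h=\operatorname{span}(v_0,\dots,v_h)$ and $S_{-1}=\{0\}$. Let $\beta_h$ be the norm of the projection of $v_h$ onto $S_{h-1}$.

Suppose that step $h$ applies $Y=U_i^{\pm1}$. The earlier steps determine $Y$ on a subspace $\mathcal D$ with $Y\mathcal D\subseteq S_{h-1}$. Conditionally on them, $Y$ is a uniformly random isometry from $\mathcal D^\perp$ onto $(Y\mathcal D)^\perp$. Since the word is reduced, step $h-1$ did not apply $Y^{-1}$, so $\mathcal D\subseteq S_{h-2}$.

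Thus $v_h$ is the sum of a vector in $Y\mathcal D$ of norm at most $\beta_{h-1}$ and an isotropic vector in $(Y\mathcal D)^\perp$ of norm at most $1$. Hence
\[
\mathbb E\beta_h^2\le\mathbb E\beta_{h-1}^2+\mathbb E\,\frac{\dim S_{h-1}-\dim\mathcal D}{D-\dim\mathcal D}\le\mathbb E\beta_{h-1}^2+\frac hD .
\]
Summing gives $\mathbb E|\ip{v_0}{v_L}|^2\le\mathbb E\beta_L^2\le L^2/D$. Apply Cauchy--Schwarz and average over $v_0$.
\end{proof}

\end{document}
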